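\documentclass[11pt,a4paper,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cnd}{Condition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ex}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Decompounding positive jumps under Gaussian noise:\\ exact minimax asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ unit increments of the sum of a drift, a Brownian motion and a compound Poisson process with positive
jumps. The drift, the volatility and the intensity are unknown but bounded, and no moment condition is imposed. If the
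L\'evy density is H\"older of order $\beta$ on $(0,\infty),$ then the minimax rate for its value at a fixed point $x>0$
is $(\log n)^{-3\beta/4},$ in place of the rate $(\log n)^{-\beta/2}$ known for jumps of both signs. We identify the exact
asymptotic constant in terms of two extremal problems and give confidence intervals of asymptotically minimax length.
The minimax rates for the intensity, the drift and the variance are the cubes of the known two-sided rates. All these
rates are attained by explicit estimators that do not depend on $\beta.$
\end{abstract}

\section{Introduction}
\label{intro}

Let $Y$ be a compound Poisson process with L\'evy measure $\nu$ and intensity $\lambda=\nu(\mathbb R),$ and let $Z$ be an
independent standard Brownian motion. If the jumps have a density $f,$ then $\nu$ has the density $\rho=\lambda f.$
Denote by $X_1,\ldots,X_n$ the increments of $\gamma t+\sigma Z_t+Y_t$ over the first $n$ unit intervals. The problem is
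to estimate $\theta=(\gamma,\sigma,\nu)$ from this sample.

Without the Brownian part this is the decompounding problem of \citet{bugr}, see also \citet{coca}. \citet{gug07}
considered $\gamma=0,$ $\sigma=1$ and known $\lambda.$ He estimated $f$ by Fourier inversion of the distinguished
logarithm of the empirical characteristic function and proved asymptotic normality of the estimator around its mean.
The bias is logarithmic and dominates the stochastic error, so that this result gives no confidence interval for
$f(x).$ Later work established the rates in the first row of the table below, where $\ell=\log n$ and $\beta$ is the
smoothness of $\rho.$ They were shown to be minimax in an option pricing model by \citet{belom}, and were obtained for
discretely observed processes, with lower bounds for $\rho,$ by \citet{gug09,gug12}. The exponent $1/2$ comes from
Gaussian deconvolution, see \citet{fan}. It recurs in \citet{reiss}, \citet{ges}, \citet{trabs} and \citet{duval}.

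\begin{center}
\begin{tabular}{lcccc}
 & $\rho(x)$ & $\lambda$ & $\gamma$ & $\sigma^2$\\ \hline
jumps of both signs & $\ell^{-\beta/2}$ & $\ell^{-(\beta+1)/2}$ & $\ell^{-(\beta+2)/2}$ & $\ell^{-(\beta+3)/2}$\\
positive jumps & $\ell^{-3\beta/4}$ & $\ell^{-3(\beta+1)/2}$ & $\ell^{-3(\beta+2)/2}$ & $\ell^{-3(\beta+3)/2}$
\end{tabular}
\end{center}

In the applications that motivated decompounding the jumps are claims or batch sizes, and hence positive. With a
Brownian part one obtains the perturbed risk model of \citet{dufresne}. To our knowledge, no rates better than those
in the first row were available for this model. We show that, under Conditions \ref{cndpar} and \ref{cndrho} below, the
minimax rates are those in the second row. For $\rho(x)$ we also find the exact constant and solve the confidence
interval problem.

The reason for the gain is as follows. For positive jumps
\[
M_\theta(z)=\ex e^{-zX_1}=e^{\Psi_\theta(z)},\qquad
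\Psi_\theta(z)=-\gamma z+\frac{\sigma^2z^2}{2}+\int(e^{-zu}-1)\nu(du),
\]
and $\Psi_\theta$ is analytic and of quadratic growth in the half-plane $\re z>0.$ The sample determines $\Psi_\theta$
only on a half-disc of radius of order $\sqrt\ell,$ but there it does so with an error $e^{-c\ell}.$ Analytic
continuation converts this surplus of accuracy into an error of about $\exp(-A\re(1/z))$ further out, with
$A\asymp\ell^{3/2}.$ Inversion at $x$ along the line $\re z=a$ multiplies errors by $e^{ax}.$ Thus frequencies up to
$\sqrt{A/x}\asymp\ell^{3/4}$ can be used at $x,$ and scales down to $1/A$ can be resolved at the origin.

The closest earlier results that we know concern other models. \citet{meister} showed that compact support improves
deconvolution rates. \citet{cdrv} estimated the mean of a Gaussian sample contaminated by positive shifts. Using
Laplace transforms and Chebyshev polynomials, they found a rate with the factor $(\log n)^{-3/2},$ which is the
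analogue of our rate for $\gamma$ without smoothness. Bounded analytic functions serve to construct indistinguishable
hypotheses in \citet{psw}. Exact constants with a dominating bias were obtained for supersmooth densities by
\citet{butucea}, and the link between such constants and optimal recovery is developed in \citet{donoho}.

We now construct the estimators. Let $S$ be an upper bound for $\sigma$ and put
\[
M_n(z)=\frac1n\sum_{j=1}^ne^{-zX_j},\qquad T=\frac{\sqrt\ell}{2S},\qquad
H(z)=\frac1\pi\int_{-T}^T\frac{dt}{z-1-it},\quad\re z>1.
\]
The boundary values of $\re H$ at $1+it$ are $1$ for $|t|<T$ and $0$ for $|t|>T.$ Let $\Log M_n(1+it),$ $|t|\leq T,$ be the
distinguished logarithm, i.e.\ the continuous branch that is real at $t=0.$ For $\re z\geq2$ define
\[
\hat\Psi(z)=\frac{z^3}{2\pi}\int_{-T}^T\frac{\Log M_n(1+it)}{(1+it)^3}\,
\frac{e^{\ell(H(1+it)-H(z))/4}}{z-1-it}\,dt,
\]
and set $\hat\Psi=0$ if $M_n$ vanishes on the segment. This is a truncated Carleman formula, see \citet{aizenberg}.

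Let $\cG$ be the Gevrey class of real, compactly supported functions with $\sup|\phi^{(j)}|\leq C^{j+1}(j!)^2$ for some
$C$ and all $j.$ It contains cut-off functions and is dense in the test functions on any interval. Given $A>0$ and
$x>0,$ put $h=\sqrt{x/A}$ and $a=(\log\ell)^2.$ For $\phi,\chi\in\cG$ write $\tilde\chi(p)=\int e^{up}\chi(u)du$ and
\begin{align*}
I_\phi(D)&=\frac1{2\pi}\int e^{(a+it)x}\phi(ht)D(a+it)\,dt,\\
J_\chi(D)&=\frac1{2\pi i}\int_{a-i\ell^{1/4}}^{a+i\ell^{1/4}}\tilde\chi(p)D(A/p)\frac{dp}p.
\end{align*}
With $A=\ell^{3/2}/(4\pi S),$ our estimators are the real parts, truncated to $[-\ell,\ell],$ of
\begin{equation}
\label{est}
\hat\rho(x)=I_{\phi_w}(\hat\Psi),\quad\hat\lambda=-J_{\chi_0}(\hat\Psi),\quad
\hat\gamma=-\frac{J_{\chi_1}(\hat\Psi)}{A},\quad\hat\sigma^2=\frac{4J_{\chi_2}(\hat\Psi)}{A^2}.
\end{equation}
The following conditions specify the kernels and the parameter sets.

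\begin{cnd}
The Fourier transform $\phi_w\in\cG$ of the kernel $w$ is even, is supported in $(-1,1)$ and equals $1$ near zero. The
functions $\chi_j\in\cG$ are supported in $(0,1/2),$ and $\int u^i\chi_j(u)du=1_{[i=j]}$ for $i,j\in\{0,1,2\}.$
\end{cnd}

\begin{cnd}
\label{cndpar}
The measure $\nu$ is concentrated on $(0,\infty),$ and $|\gamma|\leq\Gamma,$ $0<\sigma\leq S,$ $\lambda\leq\Lambda,$ where
$\Gamma,S,\Lambda$ are fixed positive constants. The set of such $\theta$ is denoted by $\Theta.$
\end{cnd}

For $\beta=r+\alpha,$ with $r\geq0$ an integer and $0<\alpha\leq1,$ let $\cH(\beta,L)$ be the class of real functions on a
given interval with $|g^{(r)}(u)-g^{(r)}(v)|\leq L|u-v|^\alpha.$

\begin{cnd}
\label{cndrho}
The measure $\nu$ has a density $\rho\in\cH(\beta,L)$ on $(0,\infty),$ where $\beta,L>0.$ The set of such $\theta\in\Theta$
is denoted by $\Theta_\beta.$
\end{cnd}

Notice that $\rho$ need not vanish at zero and that its tail may be arbitrarily heavy. Since $\int\rho\leq\Lambda,$
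Taylor's formula shows that $\rho,\ldots,\rho^{(r)}$ are bounded uniformly over $\Theta_\beta.$

Section \ref{results} contains the results and some comments on them. The proofs are given in Section \ref{proofs}.

\section{Main results}
\label{results}

We begin with the accuracy of the continuation.

\begin{prop}
\label{propcont}
Let $A=\ell^{3/2}/(4\pi S).$ There is a constant $C$ such that, with probability $1-O(n^{-1/16})$ uniformly over $\Theta,$
the distinguished logarithm exists and $D=\hat\Psi-\Psi_\theta$ satisfies
\begin{equation}
\label{small}
|D(z)|\leq C|z|^3\exp\left(-\frac{A(\re z-1)}{|z|^2+C\ell}\right),\qquad\re z\geq2.
\end{equation}
\end{prop}

\begin{thm}
\label{thmrates}
Let $x>0$ and $\beta>0.$ Uniformly over $\Theta_\beta,$ the estimators \eqref{est} satisfy
\begin{align*}
\ex|\hat\rho(x)-\rho(x)|&=O(\ell^{-3\beta/4}),&\ex|\hat\lambda-\lambda|&=O(\ell^{-3(\beta+1)/2}),\\
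\ex|\hat\gamma-\gamma|&=O(\ell^{-3(\beta+2)/2}),&\ex|\hat\sigma^2-\sigma^2|&=O(\ell^{-3(\beta+3)/2}).
\end{align*}
Uniformly over $\Theta$ they satisfy
\[
\ex|\hat\gamma-\gamma|=O(\ell^{-3/2}),\qquad\ex|\hat\sigma^2-\sigma^2|=O(\ell^{-3}).
\]
Each of these six rates is the minimax rate over the class in question. The lower bounds for $\gamma$ hold even if
$\sigma=S$ is known, and the one for $\lambda$ holds even if $\sigma=S$ and $\gamma=0$ are known.
\end{thm}

The estimators depend on the class only through $S.$ For the density, neither finite intensity nor global smoothness
is needed.

\begin{prop}
\label{propinf}
Let $0<\delta<x/2.$ Consider all L\'evy processes without negative jumps whose triplet, for the truncation function
$u1_{[u\leq1]},$ satisfies $|\gamma|\leq\Gamma$ and $\sigma^2+\int(u^2\wedge1)\nu(du)\leq S^2,$ and for which $\nu$ has a
density $\rho\in\cH(\beta,L)$ on $(x-\delta,x+\delta).$ Then $\ex|\hat\rho(x)-\rho(x)|=O(\ell^{-3\beta/4})$ uniformly over this
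class, and the rate is minimax.
\end{prop}

Our main theorem involves two constants. The first one is
\[
c_\beta=\sup\{|G(0)|:G\in\cH(\beta,1)\text{ on }\mathbb R,\ \text{the Fourier transform of $G$ vanishes on }(-1,1)\}.
\]
For integer $\beta$ the Bohr--Favard inequality, see \citet{horm}, gives
\[
c_\beta=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^{j(\beta+1)}}{(2j+1)^{\beta+1}},
\]
so that $c_1=\pi/2$ and $c_2=\pi^2/8.$ For the second constant, let $U$ be the smallest superharmonic majorant of
$V(z)=(1-|z|^2)_+/2$ on the half-plane $\re z>0,$ and put
\[
\kappa=\lim_{s\to+\infty}sU(s).
\]
Lemma \ref{lemU} shows that the limit exists and that $5/(6\pi)\leq\kappa\leq25/64.$

Let $F_\theta$ be the distribution function of $X_1,$ let $F_n$ be its empirical counterpart, and write
$d(F,F')=\sup|\sqrt F-\sqrt{F'}|.$ Define
\[
\mathcal C_n=\{\theta\in\Theta_\beta:d(F_n,F_\theta)<2\sqrt{\ell/n}\}.
\]
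Let $\mathcal I_n(x)$ be the smallest closed interval containing $\rho(x)$ for all $\theta\in\mathcal C_n,$ and let it be
$\{0\}$ if $\mathcal C_n$ is empty. Its endpoints are measurable, because $d(F_n,F_\theta)$ is continuous in the sample
for every $\theta.$

\begin{thm}
\label{thmexact}
Assume Conditions \ref{cndpar} and \ref{cndrho}, let $x>0$ and put
\[
r_n(x)=c_\beta L\left(\frac{Sx}{\kappa}\right)^{\beta/2}(\log n)^{-3\beta/4}.
\]

(i) We have
\[
\inf_{\tilde\rho}\sup_{\theta\in\Theta_\beta}\ex_\theta|\tilde\rho-\rho(x)|=(1+o(1))r_n(x),
\]
where the infimum is over all estimators, and the midpoint of $\mathcal I_n(x)$ attains this risk. The minimax risk has
the same asymptotics if $\gamma=0,$ $\sigma=S$ and $\lambda\in(0,\Lambda]$ are known.

(ii) For $n\geq3$ and every $\theta\in\Theta_\beta,$ with probability at least $1-2/n$ we have $\rho(u)\in\mathcal I_n(u)$
for all $u>0.$ The length of $\mathcal I_n(x)$ is at most $(2+o(1))r_n(x),$ uniformly over all samples.

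(iii) Let $\mathcal J_n$ be any intervals that cover $\rho(x)$ with probability at least $1-\alpha_0>1/2$ for all
$\theta\in\Theta_\beta.$ For every $\varepsilon>0$ there is a $\theta\in\Theta_\beta$ under which the length of
$\mathcal J_n$ is at least $(2-\varepsilon)r_n(x)$ with probability at least $1-2\alpha_0-o(1).$
\end{thm}

\begin{rem}
The last statement of (i) covers the model of \citet{gug07} with positive jumps. His estimator discards the frequencies
above a threshold of order at most $\sqrt\ell.$ Its smoothing error over $\Theta_\beta$ is therefore of order at least
$\ell^{-\beta/2},$ as one sees by adding to $\rho$ a bump that oscillates faster than the threshold. Parts (ii) and (iii)
show that optimal inference on $\rho(x)$ does not require the limit theorem centred at the true density that was sought
there. To first order, the minimax length does not even depend on the confidence level.
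\end{rem}

\begin{rem}
The rates remain logarithmic and the results are asymptotic. The resolution $(Sx/\kappa)^{1/2}\ell^{-3/4}$ is finer than
the classical $S\ell^{-1/2}$ when $x<\kappa S\sqrt\ell,$ so for moderate $n$ a gain should be expected mainly for small jumps.
We have no closed form for $\kappa$ and no exact constants for $\lambda,$ $\gamma$ and $\sigma^2.$ Unlike \eqref{est}, the
interval $\mathcal I_n(x)$ uses all the constants of the class, and we do not propose an algorithm for computing it.
\end{rem}

\section{Proofs}
\label{proofs}

Positive constants $c,C$ do not depend on $n$ or $\theta,$ and $n$ is taken large. A quantity is called
\emph{negligible} if it is smaller than every power of $1/\ell.$ We write $z=s+it$ and
$\cL g(z)=\int e^{-zu}g(u)du.$ For $\theta\in\Theta$ and $s\geq1$ we have $|\Psi_\theta(z)|\leq C|z|^2$ and
\begin{equation}
\label{basic}
|M_\theta(z)|\geq ce^{-\Gamma s+\sigma^2(s^2-t^2)/2},\qquad
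\int e^{-sy}\sqrt{F_\theta(y)}\,dy\leq Ce^{\Gamma s+\sigma^2s^2}.
\end{equation}
The second bound holds because the jumps are positive, so that $F_\theta(y)\leq\exp(-(\gamma-y)_+^2/(2\sigma^2)).$

\begin{proof}[Proof of Proposition \ref{propcont}]
Let $\Delta=\int e^{-y}|F_n-F_\theta|dy.$ By \eqref{basic}, $\ex\Delta\leq Cn^{-1/2},$ so $\Delta\leq n^{-7/16}$ with
probability $1-O(n^{-1/16}).$ For $z=1+it$ with $|t|\leq T,$ integration by parts gives
$|M_n(z)-M_\theta(z)|\leq|z|\Delta,$ while $|M_\theta(z)|\geq cn^{-1/8}.$ On the above event we thus have
$|M_n/M_\theta-1|\leq n^{-1/4}$ on the segment. Hence $\Log M_n$ exists and differs from $\Psi_\theta$ by at most
$2n^{-1/4}.$

Since $0\leq\re H\leq1,$ the function $z^{-3}\Psi_\theta e^{\ell H/4}$ belongs to the Hardy space $H^2$ of $\re z>1.$ By
Cauchy's formula, $\Psi_\theta(z)$ equals the expression defining $\hat\Psi(z),$ with $\Psi_\theta$ in place of $\Log M_n$ and
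with the integral taken over $\mathbb R.$ On the line of integration, $|e^{\ell H/4}|$ equals $n^{1/4}$ on the segment and $1$
off it. Subtracting the two expressions, we get for $s\geq2$
\[
|D(z)|\leq C|z|^3e^{-\ell\re H(z)/4}\int\frac{dv}{|1+iv|\,|z-1-iv|}\leq C|z|^3e^{-\ell\re H(z)/4}.
\]
Finally, Jensen's inequality gives $\re H(z)\geq(2T/\pi)(s-1)/(|z|^2+T^2),$ and $\ell T/(2\pi)=A.$
\end{proof}

\begin{lem}
\label{leminv}
Let $A\asymp\ell^{3/2},$ and let $\phi,\chi\in\cG$ be supported in $(-1,1)$ and $(0,1/2),$ respectively.

(i) If $D$ satisfies \eqref{small}, then $I_\phi(D)$ and $J_\chi(D)$ are negligible.

(ii) Let $k(y)=(2\pi)^{-1}\int e^{-ity}\phi(t)dt$ and $k_n(u)=h^{-1}e^{-a(u-x)}k((u-x)/h).$ Then
\begin{equation}
\label{dom}
|k^{(j)}(y)|e^{-ahy}\leq C_je^{-c\sqrt{|y|}},\qquad y\geq-x/h,
\end{equation}
and $I_\phi(\Psi_\theta)-\int k_nd\nu$ is negligible, uniformly over $\Theta.$

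(iii) Let $b_j=\int u^j\chi(u)du.$ There is a bounded function $K$ on $[0,\infty),$ depending only on $\chi,$ with
$\int y^j|K|<\infty$ and $\int y^jK=0$ for all integers $j\geq0,$ such that uniformly over $\Theta,$ up to a negligible term,
\[
J_\chi(\Psi_\theta)=\tfrac14\sigma^2A^2b_2-\gamma Ab_1-\lambda b_0+\int K(Au)\nu(du).
\]
\end{lem}

\begin{proof}
Repeated integration by parts gives $|k^{(j)}(y)|\leq C_je^{-c\sqrt{|y|}}$ and
$|\tilde\chi(p)|\leq Ce^{\re p/2-c\sqrt{|p|}}$ for $\re p>0.$

(i) Let $\phi$ be supported in $[-t_1,t_1],$ $t_1<1.$ For $z=a+it$ with $|t|\leq t_1/h$ we have
$|z|^2+C\ell\leq(1+o(1))t_1^2A/x.$ Hence
\[
|e^{zx}D(z)|\leq\ell^C\exp\{ax-(1-o(1))ax/t_1^2\},
\]
which is negligible, as $a=(\log\ell)^2.$ On the segment defining $J_\chi,$ the point $z=A/p$ satisfies $\re z\geq c\ell$
and $|z|\geq c\ell^{5/4},$ while $A\re z/|z|^2=a.$ Hence $|\tilde\chi(p)D(A/p)|\leq\ell^Ce^{a/2-(1-o(1))a},$ which is also
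negligible.

(ii) For $y\geq-x/h$ we have $-ahy\leq a\sqrt{hx}\sqrt{|y|},$ and $a\sqrt h\to0.$ This gives \eqref{dom}. The functional
$I_\phi$ maps $z\mapsto e^{-zu}$ to $k_n(u).$ Therefore
\[
I_\phi(\Psi_\theta)=\tfrac12\sigma^2k_n''(0)+\gamma k_n'(0)-\lambda k_n(0)+\int k_nd\nu,
\]
and the first three terms are negligible by \eqref{dom}.

(iii) Extending the integral in $J_\chi(\Psi_\theta)$ to the whole line $\re p=a$ changes it by at most
$CA^2e^{a/2-c\ell^{1/8}}.$ We have $(2\pi i)^{-1}\int\tilde\chi(p)p^{-j-1}dp=b_j/j!,$ so the formula holds with
\[
K(y)=\frac1{2\pi i}\int\tilde\chi(p)e^{-y/p}\frac{dp}p.
\]
By Cauchy's theorem this integral can be taken along $\re p=1,$ where $|e^{-y/p}|=e^{-y/|p|^2}.$ Thus $K$ is bounded and
has all absolute moments. Fubini's theorem and Fourier inversion give
\[
\int_0^\infty y^jK(y)dy=\frac{j!}{2\pi i}\int\tilde\chi(p)p^jdp=(-1)^jj!\,\chi^{(j)}(0)=0.\qedhere
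\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thmrates}]
Because of the truncation, the exceptional event of Proposition \ref{propcont} contributes $O(\ell n^{-1/16})$ to the
risks. On its complement, Lemma \ref{leminv} (i) allows us to replace $\hat\Psi$ by $\Psi_\theta$ in \eqref{est}. By part
(ii), up to a negligible term,
\[
I_{\phi_w}(\Psi_\theta)=\int_{-x/h}^\infty w(y)e^{-ahy}\rho(x+hy)dy.
\]
Replace $\rho(x+hy)$ by its Taylor polynomial of degree $r,$ and $e^{-ahy}$ by its Taylor polynomial of degree $r+1.$ By
\eqref{dom} the error is $O(h^\beta+(ah)^{r+2})=O(h^\beta).$ Extending the integral to $\mathbb R$ adds a negligible term
and gives $\rho(x),$ since $\int w=1$ and all higher moments of $w$ vanish. As $h\asymp\ell^{-3/4},$ the first bound
follows.

By part (iii), the errors for $\lambda,$ $\gamma$ and $\sigma^2$ are, up to constant factors and negligible terms,
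$A^{-j}\int K_j(Au)\nu(du)$ with $j=0,1,2,$ where $K_j$ corresponds to $\chi_j.$ The integral is $O(1)$ on $\Theta.$ On
$\Theta_\beta$ it is $O(A^{-1-\beta}),$ by Taylor's formula for $\rho$ at $0+$ and the vanishing moments of $K_j.$
\end{proof}

\begin{proof}[Proof of Proposition \ref{propinf}]
The integrand in $\Psi_\theta$ is now $e^{-zu}-1+zu1_{[u\leq1]},$ and we still have $|\Psi_\theta(z)|\leq C|z|^2$ for $s\geq1.$
In particular $F_\theta(y)\leq e^{4y}M_\theta(4)\leq Ce^{4y},$ so that $\int e^{-y}\sqrt{F_\theta}\,dy\leq C.$ As
$u^2e^{-u}\leq u^2\wedge1,$
\[
\frac{|M_\theta(1+it)|}{M_\theta(1)}=\exp\Big(-\frac{\sigma^2t^2}2-\int e^{-u}(1-\cos tu)\nu(du)\Big)\geq e^{-S^2t^2/2}.
\]
Thus the proof of Proposition \ref{propcont} applies. By \eqref{dom}, $k_n$ and its first two derivatives are uniformly
negligible on $[0,\infty)\setminus(x-\delta,x+\delta).$ It follows that $I_{\phi_w}(\Psi_\theta)$ differs from
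$\int_{x-\delta}^{x+\delta}k_n\rho$ by a negligible term, and we conclude as before. The class contains a set $\Theta_\beta$
with smaller constants $\Gamma,S,\Lambda,$ so the lower bound follows from Theorem \ref{thmexact}.
\end{proof}

We turn to the exact constant. For a function $\omega$ on $\mathbb R$ and a measure $\mu$ on the right half-plane,
denote the Poisson integral and the Green potential by
\[
U_\omega(z)=\frac1\pi\int\re\frac{\omega(t)}{z-it}\,dt,\qquad
U^\mu(z)=\int\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|\mu(d\zeta).
\]
Let $U_0$ be the Poisson integral of $t\mapsto V(it).$ By the minimum principle, $U\geq U_0.$

\begin{lem}
\label{lemU}
The limit $\kappa$ exists and $5/(6\pi)\leq\kappa\leq25/64.$ For every $\kappa_2<\kappa$ there is a $C$ such that
$U(z)\geq\kappa_2\re z/(|z|^2+C)$ for $\re z>0.$
\end{lem}

\begin{proof}
The smallest majorant exists because $V$ is continuous and bounded. It is symmetric under conjugation, and by Poisson
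modification it is harmonic for $|z|>1.$ The harmonic measure of $[-i,i]$ is at least $1/2$ on the unit half-disc, so it
majorises $V$ and hence $U.$ Thus $U$ is bounded and vanishes on the imaginary axis for $|z|>1.$ By odd reflection, $U$ is
the real part of an odd power series in $1/z$ with real coefficients for $|z|>1.$ Consequently
\[
U(z)=(\kappa+O(|z|^{-2}))\re(1/z),\qquad|z|\to\infty.
\]
On bounded sets $U\geq U_0\geq c\re z.$ These two facts give the last statement.

In the domain $\{\re z>0,|z|>1/2\},$ $U$ is at least the bounded harmonic function with boundary values $V.$ Mapping this
domain onto the half-plane by $z-1/(4z),$ we get
\[
\kappa\geq\frac1\pi\Big(\frac34+\int_{1/2}^1(1-t^2)\Big(1-\frac1{4t^2}\Big)dt\Big)=\frac5{6\pi}.
\]
For the upper bound it suffices to check that $\frac{25}{64}\re(z+\frac12)^{-1}\geq V(z).$ With $v=|z|^2\in[s^2,1]$ this reads
$(v+s+\frac14)(1-v)\leq\frac{25}{32}(s+\frac12).$ For $s\leq5/8,$ bound the left-hand side by $(s+\frac54)^2/4.$ For $s>5/8$
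it is largest at $v=s^2,$ and $(s+\frac12)(1-s^2)<\frac{25}{32}.$
\end{proof}

\begin{lem}
\label{lemcont}
Let $0<\kappa_1<\kappa$ and $A=\kappa_1\ell^{3/2}/S.$ If $\theta,\theta'\in\Theta$ and
$d(F_\theta,F_{\theta'})\leq4\sqrt{\ell/n},$ then $D=\Psi_{\theta'}-\Psi_\theta$ satisfies \eqref{small}.
\end{lem}

\begin{proof}
We may assume $\sigma\geq\sigma'.$ We have
$|F_{\theta'}-F_\theta|\leq4\sqrt{\ell/n}\,(\sqrt{F_\theta}+\sqrt{F_{\theta'}})$ and
$M_{\theta'}(z)-M_\theta(z)=z\int e^{-zy}(F_{\theta'}-F_\theta)dy.$ Hence \eqref{basic} gives
\[
|e^{D(z)}-1|\leq C\sqrt{\ell/n}\,|z|\,e^{2\Gamma s+S^2|z|^2/2},\qquad s\geq1.
\]
Fix $\eta\in(0,1),$ and put $\ell_1=(1-\eta)\ell$ and $z=1+\zeta\sqrt{\ell_1}/S.$ On the half-disc $\re\zeta\geq0,$
$|\zeta|\leq1,$ the right-hand side is at most $\frac12e^{-\ell_1V(\zeta)}.$ The half-disc is connected and $D(1)$ is real, so
$D$ is the principal logarithm of $e^D$ there. Thus $|D(z)|\leq e^{-\ell_1V(\zeta)}$ on the half-disc. Moreover,
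$|D(z)|\leq C|z|^2$ for all $\re\zeta\geq0,$ with $C\geq1.$ Unless $D\equiv0,$ the function
$-\ell_1^{-1}\log|D(z)/(Cz^2)|$ is therefore a superharmonic majorant of $V(\zeta).$ It follows that
$|D(z)|\leq C|z|^2e^{-\ell_1U(\zeta)}.$ Now apply Lemma \ref{lemU}, with $\kappa_2$ and $\eta$ such that
$\kappa_2(1-\eta)^{3/2}\geq\kappa_1.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmexact} (ii) and of the upper bound in (i)]
Chernoff's bound and the inequality between the Kullback--Leibler and Hellinger distances give, for every $y,$
\[
\pr\big(|\sqrt{F_n(y)}-\sqrt{F_\theta(y)}|\geq\sqrt{2\ell/n}\big)\leq2n^{-2}.
\]
Apply this at the $n-1$ points where $\sqrt{F_\theta}=j/n$ and use monotonicity. With probability at least $1-2/n$ we get
$d(F_n,F_\theta)\leq\sqrt{2\ell/n}+1/n<2\sqrt{\ell/n}.$ This proves the coverage statement.

Let $A$ be as in Lemma \ref{lemcont}. Take any sequences $\theta_n,\theta_n'\in\Theta_\beta$ with
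$d(F_{\theta_n},F_{\theta_n'})\leq4\sqrt{\ell/n}$ and put
\[
G_n(y)=h^{-\beta}(\rho_n'-\rho_n)(x+hy),\qquad y>-x/h,
\]
where $\rho_n,\rho_n'$ are their L\'evy densities. Then $G_n\in\cH(\beta,2L).$ By Lemmas \ref{lemcont} and \ref{leminv}, for
every $\phi\in\cG$ supported in $(-1,1),$
\begin{equation}
\label{gap}
\int_{-x/h}^\infty k(y)e^{-ahy}G_n(y)dy\to0.
\end{equation}
Let $t_n=1+\sum_{j\leq r}|G_n^{(j)}(0)|,$ so that $|G_n(y)|\leq Ct_n(1+|y|)^\beta.$ By the Arzel\`a--Ascoli theorem, every
subsequence of $G_n/t_n$ has a further subsequence that converges locally uniformly, with $r$ derivatives, to some $G.$
By \eqref{dom}, \eqref{gap} and dominated convergence, $\int kG=0$ for all such $k.$ Hence the Fourier transform of $G$
vanishes on $(-1,1).$ If $t_n\to\infty$ along the subsequence, then $G$ is a nonzero polynomial, whose Fourier transform is
supported at zero. This is impossible, so $t_n$ is bounded. Every limit point of $G_n$ is then a function in
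$\cH(\beta,2L)$ whose Fourier transform vanishes on $(-1,1).$ Therefore $\limsup|G_n(0)|\leq2Lc_\beta.$

Letting $\kappa_1\uparrow\kappa$ gives the bound on the length. The error of the midpoint is at most half the length when
the interval covers $\rho(x),$ and it is bounded in any case. This gives the upper bound in (i).
\end{proof}

For the lower bounds we need an analytic function that almost attains the bound in Lemma \ref{lemcont}.

\begin{lem}
\label{lemB}
Let $\kappa_1>\kappa.$ There are $\eta>0,$ sequences $\ell'$ and $A$ with
\[
(1+\eta)\ell\leq\ell'\leq C\ell,\qquad c\ell^{3/2}\leq A\leq\kappa_1\ell^{3/2}/S,
\]
and functions $B=B_n,$ analytic for $\re z>0,$ real on the real axis and smooth up to the imaginary axis, with the
following properties. Put $\Omega(z)=\min\{1,e^{(S^2|z|^2-\ell')/2}\}.$

(a) $|B(z)|\leq\Omega(z)$ for $\re z\geq0,$ and $|\partial_t^jB(it)|\leq C_j\ell^{j/2}\Omega(it)$ for all $j.$

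(b) For $|z|\geq C\sqrt\ell$ we have $B(z)=\exp\{-(A/z)Q(\ell'/(Sz)^2)\},$ where $Q$ is a fixed convergent power series with
real coefficients and $Q(0)=1.$
\end{lem}

\begin{proof}
Fix $\varepsilon>0.$ Since $U_0$ extends continuously to the imaginary axis, where it equals $V,$ there is a
$\delta\in(0,1)$ such that $U_0\geq V-\varepsilon$ for $\re z\leq\delta.$ Let $E=\{|z|\leq2,\re z\geq\delta/2\}.$

The regularised reduced function of a nonnegative superharmonic function on a compact set is the Green potential of a
finite measure on that set. It is at most the given function, with equality in the interior of the set, see
\citet[Section~5.3]{armitage}. Applying this to $U-U_0$ and $E,$ we obtain a measure $\mu$ on $E,$ symmetric under
conjugation, such that $U_0+U^\mu\leq U,$ with equality in the interior of $E.$ Letting $z\to+\infty$ gives
\[
\frac1\pi\int V(it)dt+2\int\re\zeta\,\mu(d\zeta)\leq\kappa.
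\]
Choose symmetric measures $\mu_m=m^{-1}\sum_j\delta_{\zeta_j},$ with finitely many $\zeta_j\in E,$ that converge weakly to
$\mu$ as $m\to\infty.$ The Green kernel is lower semicontinuous, so $\liminf U^{\mu_m}(z_m)\geq U^\mu(z)$ whenever
$z_m\to z$ in $E.$ By compactness, $U_0+U^{\mu_m}\geq V-\varepsilon$ on $\{|z|\leq1,\re z\geq\delta\}$ for large $m,$ and
hence on the whole half-plane.

Take an even, smooth, compactly supported $\omega$ with $\omega(t)\geq V(it)+2\varepsilon1_{[-1,1]}(t)$ and
$\int\omega\leq\int V(it)dt+5\varepsilon.$ Then $U_\omega+U^{\mu_m}\geq V.$ For small $\varepsilon$ and large $m,$ which we now
fix,
\[
\kappa_2:=\frac1\pi\int\omega+2\int\re\zeta\,\mu_m(d\zeta)<\kappa_1.
\]
Define
\[
q(z)=\exp\left(-\frac m\pi\int\frac{\omega(t)}{z-it}\,dt\right)\prod_j\frac{z-\zeta_j}{z+\bar\zeta_j}.
\]
Then $|q|=\exp(-mU_\omega-mU^{\mu_m})\leq e^{-mV}.$ The function $q$ is smooth up to the imaginary axis, with bounded
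derivatives there. By symmetry, near infinity $\log q$ is an odd power series in $1/z$ with real coefficients and leading
term $-m\kappa_2/z.$ Choose $\eta>0$ with $\kappa_2(1+\eta)^{3/2}<\kappa_1$ and put
\[
N=\lceil(1+\eta)\ell/m\rceil,\quad\ell'=mN,\quad B(z)=q(Sz/\sqrt{\ell'})^N,\quad A=\kappa_2(\ell')^{3/2}/S.
\]
Property (b) and the first bound in (a) are immediate. The $j$th derivative of $B(it)$ is bounded by
$C_j(N/\sqrt{\ell'})^j|q|^{N-j},$ and $|q|^{N-j}\leq e^{mj/2}e^{-mNV}$ because $V\leq1/2.$ This gives the second bound.
\end{proof}

\begin{lem}
\label{lemTV}
Let $\theta_0=(0,S,\nu_0)$ and $\theta_1=(\gamma_1,\sigma_1,\nu_1)$ be sequences in $\Theta$ with $\sigma_1\to S.$ Assume that
$\nu_0$ has a density bounded from below by $c(1+u)^{-3},$ and that $\int u^{3/2}\nu_0(du)\leq C.$ Assume further that
\[
D=\Psi_{\theta_1}-\Psi_{\theta_0}=BR,
\]
where $B$ is as in Lemma \ref{lemB}, $|R(z)|\leq\ell^C(1+|z|)^2$ for $\re z\geq0,$ and the first two derivatives of $R(it)$
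obey the same bound. Then the total variation distance between the two laws of $(X_1,\ldots,X_n)$ tends to zero.
\end{lem}

\begin{proof}
Let $p_0,p_1$ be the two densities of $X_1.$ It suffices to show that $\int(\sqrt{p_1}-\sqrt{p_0})^2=o(1/n).$ The integrand
is bounded both by $p_0+p_1$ and by $(p_1-p_0)^2/p_0.$ Put $y_0=2S\sqrt\ell+\Gamma.$ The half-line $y<-y_0$ has probability at
most $n^{-2}$ under either law.

Next consider $-y_0\leq y\leq0.$ For $0\leq s\leq C\sqrt\ell,$
\[
|M_{\theta_1}(z)-M_{\theta_0}(z)|\leq|D(z)|\max_i|M_{\theta_i}(z)|
\leq n^{o(1)}(1+|t|)^2\,\Omega(z)\,e^{S^2s^2/2-\sigma_1^2t^2/2}.
\]
Integrate over $t,$ separately over $|t|\leq\sqrt{\ell'}/S$ and its complement, and use $\sigma_1\to S.$ The integral is at
most $n^{o(1)}e^{S^2s^2-\ell'/2}.$ Laplace inversion along $s=-y/(2S^2)$ yields
\[
|p_1(y)-p_0(y)|\leq n^{o(1)}e^{-\ell'/2}e^{-y^2/(4S^2)}.
\]
Considering the event that there is no jump, we see that $p_0(y)\geq ce^{-y^2/(2S^2)}.$ Hence this range contributes at most
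$n^{o(1)}e^{-\ell'}.$

Finally consider $y>0.$ The event of exactly one jump shows that $p_0(y)\geq c(1+y)^{-3}.$ Write $p_1-p_0=v*P,$ where $P$ is
the compound Poisson law with L\'evy measure $\nu_0$ and
\[
\cL v(it)=e^{-S^2t^2/2}(e^{D(it)}-1).
\]
Notice that $|e^{-S^2t^2/2+D(it)}|\leq e^{2\Lambda}e^{-\sigma_1^2t^2/2}.$ By Lemma \ref{lemB} (a), $\cL v(it)$ and its first
two derivatives are bounded by $\ell^C(1+|t|)^C\Omega(it)e^{-\sigma_1^2t^2/2}.$ Plancherel's theorem gives
$\int(1+y^4)v^2\leq n^{o(1)}e^{-\ell'}.$ The moment of $P$ of order $3/2$ is bounded, so by Minkowski's inequality
\[
\int(1+|y|)^3(v*P)^2dy\leq C\int(1+|y|)^3v^2dy\leq n^{o(1)}e^{-\ell'}.
\]
As $e^{-\ell'}\leq n^{-1-\eta},$ the lemma follows.
\end{proof}

Both remaining proofs perturb the density
\[
\rho_*(u)=2\lambda_*u_*^2(u_*+u)^{-3},\qquad u>0.
\]
It has mass $\lambda_*,$ and its H\"older constant is as small as we please when the fixed number $u_*$ is large.

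\begin{proof}[Proof of the lower bound in Theorem \ref{thmexact} (i) and of part (iii)]
Fix a small $\varepsilon>0.$ We first find a real Schwartz function $\psi\in\cH(\beta,1)$ with $\psi(0)>c_\beta-\varepsilon,$
whose Fourier transform has compact support in $\{|t|>1\}.$

If $G$ is admissible in the definition of $c_\beta,$ then $G^{(j)}*w=0$ for $j\leq r.$ Taylor's formula then shows that
$G,\ldots,G^{(r)}$ are bounded by a constant depending only on $\beta.$ In particular $c_\beta<\infty.$ Take such a $G$ with
$G(0)>c_\beta-\varepsilon/2.$ Let $k_0$ be a Schwartz probability density that is maximal at zero and has a compactly
supported Fourier transform. Convolve $G$ with $k_0(\cdot/\delta)/\delta$ for a small $\delta.$ The result is admissible,
has bounded derivatives of all orders and has a compact spectrum. Multiply it by $k_0(\delta'\cdot)/k_0(0).$ As
$\delta'\to0,$ the product is a Schwartz function with H\"older constant at most $1+o(1)$ and spectrum in
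$\{|t|\geq1-o(1)\}.$ A dilation and a normalisation, both by factors close to $1,$ give $\psi.$

Take $B$ and $A$ from Lemma \ref{lemB} with $\kappa_1=\kappa+\varepsilon,$ and let $h=\sqrt{x/A}.$ We construct a perturbation
that is close to $g_*(u)=h^\beta\psi((u-x)/h)$ and whose Laplace transform is divisible by $B.$ Let $\psi_1$ be the Schwartz
antiderivative of $\psi$ and put
\[
v(u)=\frac{h^{\beta+1}}{2\pi}\int\frac{\cL\psi_1(it)}{B(it/h)}\,e^{it(u-x)/h}dt.
\]
Then $v$ is a real Schwartz function and $B(it)\cL(v')(it)=\cL g_*(it).$ Since $Ah^2=x$ and $\ell h^2\to0,$ Lemma
\ref{lemB} (b) shows that on the support of $\cL\psi_1(it)$
\[
\frac{e^{it(u-x)/h}}{B(it/h)}=e^{i\Phi(t)/h},\qquad\Phi(t)=t(u-x)-\frac xt+e_n(t),
\]
where $e_n$ is real and tends to zero with all its derivatives. On this support $|t|\geq t_0>1,$ and so
\[
\Phi'(t)\leq u-x(1-t_0^{-2})+o(1).
\]
Hence there is a fixed $u_0>0$ such that $|\Phi'|\geq c(1+|u|)$ for $u\leq u_0.$ The higher derivatives of $\Phi$ are bounded.
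Repeated integration by parts gives, for all $j$ and $j',$
\begin{equation}
\label{phase}
|v^{(j)}(u)|\leq C_{j,j'}h^{j'}(1+|u|)^{-j'},\qquad u\leq u_0.
\end{equation}
On the whole line, each Schwartz seminorm of $v$ is bounded by a power of $\ell.$

Let $\tau$ be a smooth function that vanishes for $u\leq u_0/2$ and equals $1$ for $u\geq u_0.$ Define $g$ by
\[
\cL g=B\cdot\cL((\tau v)').
\]
It is a real Schwartz function with $\int g=0,$ and it vanishes on $(-\infty,0)$ by the Paley--Wiener theorem. On the
imaginary axis $\cL(g-g_*)=B\cdot\cL(((\tau-1)v)').$ By \eqref{phase} and Lemma \ref{lemB} (a), every Schwartz seminorm of
$g-g_*$ is negligible. Consequently
\[
g\in\cH(\beta,1+o(1)),\qquad|g(u)|\leq Ch^\beta(1+u)^{-3},\qquad g(x)=(\psi(0)+o(1))h^\beta.
\]
Choose any $\lambda_*\in(0,\Lambda],$ and $u_*$ such that $\rho_*\in\cH(\beta,\varepsilon L).$ Let $\theta_0$ and $\theta_\pm$ have
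drift $0,$ volatility $S$ and L\'evy densities $\rho_*$ and $\rho_\pm=\rho_*\pm(1-2\varepsilon)Lg.$ For large $n$ all three
belong to $\Theta_\beta$ and have intensity $\lambda_*.$ Lemma \ref{lemTV} applies to both pairs $(\theta_0,\theta_\pm),$ with
$R=\pm(1-2\varepsilon)L\,\cL((\tau v)').$ Thus the three laws of the sample merge in total variation, while
\[
\rho_+(x)-\rho_-(x)\geq(2-C\varepsilon)r_n(x).
\]
Under $\theta_+$ or $\theta_-,$ any estimator has risk at least $1/2-o(1)$ times this difference. Under $\theta_0,$ the
interval $\mathcal J_n$ contains both $\rho_+(x)$ and $\rho_-(x)$ with probability at least $1-2\alpha_0-o(1).$ As
$\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thmrates}]
The bound for $\rho(x)$ has just been proved. For the others, we treat $\Theta$ as the case $\beta=-1,$ $r=0.$ Take $B$ and
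$A$ from Lemma \ref{lemB} with $\kappa_1=1,$ and for $j\in\{0,1,2\}$ put
\[
W(z)=B(Az)z^6(1+z)^{j-6}.
\]
By Lemma \ref{lemB} (b), $W$ extends analytically to $|z|>1,$ and $|W(z)|\leq C|z|^j$ for $|z|\geq2.$ Its Laurent expansion
at infinity allows us to write
\[
W(z)=\Pi(z)+\sum_{l=1}^{r+3}\frac{d_l}{(1+z)^l}+W_1(z),
\]
where $\Pi$ is a real monic polynomial of degree $j,$ the coefficients of $\Pi$ and the real numbers $d_l$ are bounded in
$n,$ and $|W_1(z)|\leq C|z|^{-r-4}$ for $|z|\geq3.$

We also have $|\partial_t^lB(iAt)|\leq C_l|t|^{-2l}$ for $|t|\leq4.$ Indeed, this follows from Lemma \ref{lemB} (b) if
$|t|\geq C/\ell,$ and from Lemma \ref{lemB} (a) otherwise, as $A\sqrt\ell\asymp\ell^2.$ Thanks to the factor $z^6,$ and to
Cauchy's estimates for $|t|\geq4,$ the function $W_1(it)$ and its first three derivatives are bounded by
$C(1+|t|)^{-r-4}.$ Fourier inversion and the Paley--Wiener theorem now give $W=\Pi+\cL G,$ where $G$ is a real function on
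$(0,\infty)$ with
\[
|G^{(l)}(y)|\leq C(1+y)^{-3},\qquad l\leq r+1.
\]

For a small fixed $\varepsilon>0$ let $g(u)=-\varepsilon A^{-\beta}G(Au)$ and
\[
D(z)=-\varepsilon A^{-1-\beta}W(z/A)=-\varepsilon A^{-1-\beta}\Pi(z/A)+\cL g(z).
\]
Since $D(0)=0,$ there are $\gamma_1\to0$ and $\sigma_1\to S,$ $\sigma_1\leq S,$ such that
\[
D(z)=-\gamma_1z+\tfrac12(\sigma_1^2-S^2)z^2+\int(e^{-zu}-1)g(u)du.
\]
Comparing leading coefficients, we find:
\begin{itemize}
\item for $j=0,$ $\sigma_1=S,$ $\gamma_1=0$ and $\int g=\varepsilon A^{-1-\beta};$
\item for $j=1,$ $\sigma_1=S$ and $\gamma_1=\varepsilon A^{-2-\beta};$
\item for $j=2,$ $S^2-\sigma_1^2=2\varepsilon A^{-3-\beta}.$
\end{itemize}

Take $\lambda_*=\Lambda/2.$ If $\beta>0,$ choose $\rho_*\in\cH(\beta,L/2)$ and let $\nu_0,\nu_1$ have the densities $\rho_*$ and
$\rho_*+g.$ We have $g\in\cH(\beta,C\varepsilon)$ and $|g|\leq CA^{-\beta}\rho_*,$ so both hypotheses lie in $\Theta_\beta$ for
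small $\varepsilon$ and large $n.$ If $\beta=-1,$ use the densities $\rho_*+\max(-g,0)$ and $\rho_*+\max(g,0).$ In this case
$\int(1+u^{3/2})|g|\leq C\varepsilon,$ so both hypotheses lie in $\Theta.$

In either case $D=\Psi_{\theta_1}-\Psi_{\theta_0}$ for $\theta_0=(0,S,\nu_0)$ and $\theta_1=(\gamma_1,\sigma_1,\nu_1),$ and Lemma
\ref{lemTV} applies with $R(z)=-\varepsilon A^{-1-\beta}(z/A)^6(1+z/A)^{j-6}.$ The two laws of the sample merge in total
variation, while the parameter of interest differs by at least $\varepsilon A^{-1-\beta-j}.$ Since $A\asymp\ell^{3/2},$ this
proves the remaining bounds.
\end{proof}

\end{document}
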